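# Limits of Risk Correction for Direct Density Ratio Estimation over Sobolev Balls and Norm-Bounded Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Density ratio estimation* (DRE) with flexible models tends to overfit. A popular remedy, exemplified by the non-negative Bregman divergence of Kato and Teshima (2021), corrects the training objective and leaves the model class unchanged. In this paper, we bound what such corrections can achieve. We allow every objective that depends only on the model's outputs on two samples of size $n$, symmetrically within each sample. It is minimized over a class containing the true ratio, with a norm penalty or with ties broken by least norm.

On the unit ball of the Sobolev space $W^{1,q}$ on the $d$-dimensional torus, with $d\ge3$ and $d<q<2d$, all these estimators have worst-case squared error at least $n^{-1/d}$, up to logarithmic factors. The non-negative correction attains $n^{-1/d}$, whereas uncorrected least squares over a finite subset of the ball attains $n^{-2/(d+2)}$. For ReLU networks with fixed depth, bounded Frobenius norms and clipped outputs, we construct a distribution in dimension $O(n^3)$ on which the corresponding rates are $n^{-1/2}$ and $n^{-5/6}$. Both proofs show that every accurate model has a *twin* of smaller norm, with exactly the same outputs on each sample in a different order.

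## 1. Introduction

The ratio of two probability densities is needed in covariate shift adaptation (Shimodaira, 2000), outlier detection (Hido et al., 2011) and many other tasks. Most direct estimators of this ratio minimize an empirical *Bregman divergence* (BD; Sugiyama et al., 2012). Least-squares importance fitting (LSIF; Kanamori et al., 2009) is a standard example.

Kato and Teshima (2021) observed that flexible models lower the empirical BD by treating individual sample points specially, which they called *train-loss hacking*. Following Kiryo et al. (2017), they clip a part of the objective whose population value is non-negative. They bound the excess risk of the resulting estimator, D3RE, by Rademacher complexities. For norm-bounded networks, this gives a squared error of order $n^{-1/2}$. Their faster rate concerns a smaller class, namely networks with a fixed number of non-zero parameters.

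Many other modifications of the objective exist. They include general correction functions (Lu et al., 2020), flooding (Ishida et al., 2020), relative density ratios (Yamada et al., 2013) and redesigned losses (Kitazawa, 2024a; Zellinger, 2024). Later convergence results for DRE, such as those of Xu et al. (2025) and Liu et al. (2026), rely on tuning the size or regularization of the model. This leaves a question: can a better correction give a faster rate on a rich class?

The closest lower bounds that we know concern particular losses. Birgé and Massart (1993) constructed rich classes on which minimum contrast estimators are suboptimal, and Kur et al. (2024) proved the suboptimality of least squares in convex regression. In DRE, Kitazawa (2024b) bounds the error of Lipschitz estimators trained with $f$-divergence losses. Such results do not exclude an objective that recognizes a suspiciously good fit and declines to reward it, which is the purpose of a correction.

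We show that, on two standard classes, there may be nothing suspicious to recognize. An inaccurate model of smaller norm reproduces the outputs of any accurate model exactly, up to their order within each sample.

Our main contributions, stated for equal sample sizes and for least-norm or norm-penalized minimizers, are:

1. a lower bound for all symmetric output-based objectives on the $W^{1,q}$ ball, for $d\ge3$ and $d<q<2d$;
2. a lower bound for the norm-bounded networks of Kato and Teshima, with clipped outputs and high-dimensional inputs, which extends with constant probability to non-symmetric objectives under weight decay;
3. upper bounds showing that D3RE attains the exponents in both lower bounds, while restricting the class gives polynomially faster rates.

## 2. Problem setting

We observe independent samples $\{X_i^{\rm de}\}_{i=1}^n$ and $\{X_i^{\rm nu}\}_{i=1}^n$, drawn i.i.d. from $p_{\rm de}$ and $p_{\rm nu}$. Densities are taken with respect to any common dominating measure.

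**Basic assumption and goal.** Fix $0\le b<1<B$. The hypothesis class $\mathcal H$ consists of functions with values in $[b,B]$ and contains $r^*=p_{\rm nu}/p_{\rm de}$. The error of a hypothesis is
$$\operatorname{err}(r):=\|r-r^*\|_{L^2(p_{\rm de})}^2 .$$

**Additional notation.** We write $\mathbb E_{\rm de},\mathbb E_{\rm nu}$ for expectations, $\hat{\mathbb E}_{\rm de},\hat{\mathbb E}_{\rm nu}$ for sample averages, and $X_1,\dots,X_{2n}$ for the pooled sample. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend only on $b,B,d,q$ and the function $f$ below.

### 2.1. Non-negative BD minimization

Let $f\in C^2[b,B]$ satisfy $f''>0$, and let $0<C\le1/B$. Put
$$\ell_1(t)=tf'(t)-f(t)+A,\qquad \ell_2(t)=C\ell_1(t)-f'(t),$$
where the constant $A$ makes $\ell_1$ non-negative. Up to additive constants, the population risk and the D3RE objective are
$$
\begin{aligned}
\mathrm{BD}_f(r)&=(\mathbb E_{\rm de}-C\mathbb E_{\rm nu})\ell_1(r)+\mathbb E_{\rm nu}\ell_2(r),\\
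\widehat{\mathrm{nnBD}}_f(r)&=\big((\hat{\mathbb E}_{\rm de}-C\hat{\mathbb E}_{\rm nu})\ell_1(r)\big)_++\hat{\mathbb E}_{\rm nu}\ell_2(r).
\end{aligned}
$$
Taylor's theorem gives
$$\mathrm{BD}_f(r)-\mathrm{BD}_f(r^*)=\mathbb E_{\rm de}\big[f(r^*)-f(r)-f'(r)(r^*-r)\big]\asymp\operatorname{err}(r).\tag{1}$$
Our bounds therefore apply equally to the excess BD risk.

### 2.2. Output objectives and examples

**Definition 1 (Output objective).** An *output objective* is a map
$$r\mapsto\Phi\big(r(X_1^{\rm de}),\dots,r(X_n^{\rm de});\ r(X_1^{\rm nu}),\dots,r(X_n^{\rm nu})\big)\in(-\infty,\infty],$$
where $\Phi$ is invariant under permutations within each of its two blocks of arguments. Minimizers are required to have a finite value.

No continuity, convexity or additivity is assumed. Examples include every empirical BD, $\widehat{\mathrm{nnBD}}_f$ with any $C$ and any correction function, the average of these over random mini-batches, and flooding. Normalization constraints and calibration penalties on the outputs are also allowed.

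### 2.3. Hypothesis classes

Each class comes with a *size* $N(r)$, used for regularization.

**Sobolev ball.** Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $q>d$, so that functions in $W^{1,q}(\mathbb T^d)$ are continuous. Define
$$\mathcal H_{\rm Sob}=\{r\in W^{1,q}(\mathbb T^d):\ b\le r\le B,\ \|\nabla r\|_q\le1\}.$$
We take $N(r)=\|\nabla r\|_{q'}$ for any $q'\in[1,q]$. This includes total variation and the quadratic gradient penalty.

**Norm-bounded networks.** Fix a depth $L\ge1$, arbitrary widths and bounds $\beta_1,\dots,\beta_L>0$. With $\sigma$ the ReLU, $\mathcal H_{\rm net}$ consists of the networks
$$r(x)=\operatorname{clip}_{[b,B]}\big(W_L\sigma(W_{L-1}\cdots\sigma(W_1x))\big),\qquad\|W_j\|_F\le\beta_j,$$
on $\{x\in\mathbb R^D:\|x\|\le2\}$. This is the class in Assumption 4 of Kato and Teshima (2021), with the output range enforced by clipping. We identify a network with its weights and put
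$$\Lambda=\prod_j\beta_j,\qquad N(r)^2=\sum_j\|W_j\|_F^2 .$$

## 3. Train-loss hacking by twins

### 3.1. Twins and lean hypotheses

**Definition 2 (Twin).** A hypothesis $\tilde r\in\mathcal H$ is a *twin* of $r\in\mathcal H$ if
$$\tilde r(X_i)=r(X_{\pi(i)})\qquad(i=1,\dots,2n)$$
for a permutation $\pi$ that maps each of the two samples to itself. A hypothesis is *lean* if it has no twin of strictly smaller size.

**Lemma 1.** *For either class and every output objective $\Phi$, the following hold.*

1. *If $\Omega$ is strictly increasing, every minimizer of $\Phi(r)+\Omega(N(r))$ is lean.*
2. *Every minimizer of $\Phi$ that has least size among the minimizers is lean.*
3. *If $\Phi$ has a minimizer, it has a lean minimizer.*

*Proof.* Twins have the same value of $\Phi$, which gives the first two claims. The twins of a given hypothesis form a compact set, in the uniform norm for $\mathcal H_{\rm Sob}$ and in the weights for $\mathcal H_{\rm net}$. The size is lower semicontinuous on this set, so it attains its minimum there. ∎

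Leanness does not refer to $\Phi$. A lower bound for all lean hypotheses therefore holds even if $\Phi$ and $\Omega$ are chosen by validation, or by an oracle that knows both the data and $r^*$.

### 3.2. Motivation and intuition for the construction

This subsection is informal. Suppose that $r^*-1$ has amplitude $\delta$. The values of $r^*$ then lie in an interval of length about $\delta$, and their densities under the two distributions differ by a factor $1+O(\delta)$. Moving each value by $O(\delta^2)$ turns one distribution into the other.

A model can thus replace $r^*-1$ by an unrelated pattern of smaller norm with the same range of values, and then adjust each output by $O(\delta^2)$. The Sobolev ball can afford adjustments of about $n^{-1/d}$ per point, and the networks about $\Lambda/\sqrt n$. Signals with $\delta^2$ below these levels can be imitated. The main difficulty is to imitate *every* accurate hypothesis exactly, including those that already fit the noise, without leaving the class.

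Some ingredients have precedents. Birgé and Massart (1993) and Kur et al. (2024) exploit targets near which the class has little room to fit noise. Rakhlin and Zhai (2019) and Buchholz (2022) interpolate by bumps with nearest-neighbor radii. Sagawa et al. (2020) show that a cheap feature combined with memorization can have smaller norm than the correct feature.

## 4. Theoretical limits of risk correction

Table 1 summarizes the results.

**Table 1.** Worst-case squared error over density ratios $r^*\in\mathcal H$, with depth and norm bounds fixed.

| Class and denominator | Any lean minimizer (lower bound) | D3RE (upper bound) | LSIF on a finite subset (upper bound) |
|---|---|---|---|
| $\mathcal H_{\rm Sob}$, $d\ge3$, $d<q<2d$, uniform $p_{\rm de}$ | $n^{-1/d}(\log n)^{-4q-2}$ | $n^{-1/d}$ | $n^{-2/(d+2)}$ |
| $\mathcal H_{\rm net}$, $\Lambda\ge2$, $p_{\rm de}$ of Theorem 2 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-5/6}$ |

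### 4.1. Lower bound for Sobolev balls

**Theorem 1 (Sobolev balls).** *Let $d\ge3$ and $d<q<2d$, and let $p_{\rm de}$ be uniform on $\mathbb T^d$. There is $c>0$ with the following property. Put*
$$\varepsilon_n=c\,n^{-1/d}(\log n)^{-4q-2}.$$
*For every sufficiently large $n$, there is a density ratio $r^*\in\mathcal H_{\rm Sob}$ such that, with probability $1-O(1/\log n)$, both statements below hold.*

1. *Every $r\in\mathcal H_{\rm Sob}$ with $\operatorname{err}(r)\le\varepsilon_n$ has a twin $\tilde r$ with $\|\nabla\tilde r\|_q\le\frac12<\|\nabla r\|_1$. Hence every lean hypothesis has error greater than $\varepsilon_n$.*
2. *If an output objective is strictly decreasing in each numerator output, all of its minimizers over $\mathcal H_{\rm Sob}$ have error greater than $\varepsilon_n$.*

The proof is in Appendix A. Since $\ell_1'(t)=tf''(t)\ge0$ and $\ell_2'(t)=(Ct-1)f''(t)<0$ for $t<B$, part 2 applies to D3RE. For D3RE, no penalty or tie-breaking rule is needed.

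### 4.2. Lower bound for norm-bounded networks

**Theorem 2 (Networks).** *There is $c>0$, depending only on $b$ and $B$, with the following property. Let $2\le\Lambda\le\sqrt n$ and $D=n^3+514$, with any depth and widths. There are a distribution $p_{\rm de}$ and a density ratio $r^*\in\mathcal H_{\rm net}$ such that, with probability $1-O(1/n)$, both statements below hold.*

1. *Every lean hypothesis has error at least $c\Lambda/\sqrt n$.*
2. *Let $\Phi$ be any function of the two ordered output vectors, not necessarily symmetric, and let $\lambda>0$. For at least one third of the $(n!)^2$ orderings of the two samples, every minimizer of $\Phi(r)+\lambda N(r)^2$ over $\mathcal H_{\rm net}$ has error at least $c\Lambda/\sqrt n$.*

The proof is in Appendix B. Given the unordered samples, their ordering is uniformly random. Part 2 therefore gives failure probability at least $1/3-O(1/n)$ for any fixed objective with weight decay, including D3RE with a fixed partition into mini-batches.

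### 4.3. Upper bounds

**Proposition 1.** *The following bounds hold uniformly over density ratios $r^*$ in the class. For $\mathcal H_{\rm Sob}$, assume $q>d\ge3$.*

1. *For every $p_{\rm de}$, any D3RE minimizer $\hat r$ satisfies*
$$\mathbb E\operatorname{err}(\hat r)\lesssim n^{-1/d}\ \text{ on }\mathcal H_{\rm Sob},\qquad\mathbb E\operatorname{err}(\hat r)\lesssim(1+\sqrt L\,\Lambda)/\sqrt n\ \text{ on }\mathcal H_{\rm net}.$$
2. *There is a finite subset of $\mathcal H_{\rm Sob}$ over which uncorrected LSIF has expected error $O(n^{-2/(d+2)})$ for every $p_{\rm de}$.*
3. *For the $p_{\rm de}$ of Theorem 2, there is a finite subset of $\mathcal H_{\rm net}$ over which uncorrected LSIF has expected error $O(\Lambda^{1/3}n^{-5/6})$.*

Part 1 is the Rademacher bound of Kato and Teshima (2021), and parts 2 and 3 use the classical sieve argument. Appendix C gives the proofs.

Thus, among lean minimizers of output objectives, D3RE is optimal up to logarithmic factors on $\mathcal H_{\rm Sob}$, and up to a factor of order $\sqrt L$ on $\mathcal H_{\rm net}$, in the settings of Theorems 1 and 2. Parts 2 and 3 show that the statistical problems themselves are polynomially easier. At $\Lambda=\sqrt n$, for instance, all lean networks have error bounded away from zero, although the rate $n^{-2/3}$ is attainable.

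## 5. Conclusion

On the two classes studied, changing an output objective cannot improve the exponent in the generalization bound of Kato and Teshima (2021), for least-norm or norm-penalized minimizers. Restricting the class can.

The bounds are worst-case statements about global minimizers, and the hard distributions depend on $n$. The target in Theorem 1 lies on the boundary of the ball, so that theorem does not cover optimization over a ball larger than the one containing the targets. The target in Theorem 2 satisfies its first-layer constraint with a constant factor to spare. Our results also do not cover early stopping, sparsity penalties, or methods that evaluate models on additional inputs, such as telescoping DRE (Rhodes et al., 2020). Higher smoothness, the range $q\ge2d$ and strongly unbalanced samples remain open.

## Appendix A. Proof of Theorem 1

Throughout, $n$ is sufficiently large. Put
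$$K=\lceil\log n\rceil,\qquad m=\lceil n^{1/(2d)}\rceil,\qquad\gamma=\Big(\int_0^1|\cos2\pi t|^q\,dt\Big)^{1/q},\qquad\delta=\frac1{2\pi m\gamma\sqrt{1+K^2}},$$
and define
$$r^*(x)=1+\delta\sin\big(2\pi m(x_1+Kx_2)\big).$$
This function integrates to one. For a fixed unit vector $e$,
$$\nabla r^*(x)=\gamma^{-1}\cos\big(2\pi m(x_1+Kx_2)\big)\,e.\tag{2}$$
Hence $\|\nabla r^*\|_q=1$ and $\|\nabla r^*\|_1\ge2/\pi$. Since $\delta\to0$, we have $r^*\in\mathcal H_{\rm Sob}$.

The shear
$$S(x)=(x_1-Kx_2,\ x_2,\dots,x_d)$$
is a measure-preserving automorphism of $\mathbb T^d$, whose derivative has operator norm at most $1+K$. It lowers the frequency of the target:
$$(r^*\circ S)(x)=1+\delta\sin(2\pi mx_1),\qquad\|\nabla(r^*\circ S)\|_q\le1/K.\tag{3}$$
Put $Y_i=S^{-1}X_i$.

*Proof of Theorem 1.* Work on the event of Lemma 3 below. Let $r\in\mathcal H_{\rm Sob}$ have $\operatorname{err}(r)\le\varepsilon_n$, and write $v=r-r^*$. Because
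$$\delta^2K^{-4q}\asymp n^{-1/d}(\log n)^{-4q-2},$$
Lemma 2 gives $\|\nabla v\|_q\le K^{-2}$ when $c$ is small enough. In particular,
$$\|\nabla r\|_1\ge2/\pi-K^{-2}>1/2 .$$

Let $F=r\circ S$. Then $F(Y_i)=r(X_i)$, and (3) gives
$$\|\nabla F\|_q\le K^{-1}+(1+K)K^{-2}\le3/K.$$
Lemma 4 supplies a function $\tilde F$ and a permutation $\pi$ preserving each sample such that
$$\tilde F(X_i)=r(X_{\pi(i)}),\qquad\|\nabla\tilde F\|_q\lesssim(\log n)^{1/d+1/q-1}.$$
The last quantity tends to zero, since $1/d+1/q<2/3$.

Let $\tilde r=\operatorname{clip}_{[b,B]}\tilde F$. Clipping leaves the sample values unchanged and does not increase the gradient norm. Thus $\tilde r$ is a twin of $r$ in $\mathcal H_{\rm Sob}$, and
$$N(\tilde r)\le\|\nabla\tilde r\|_q\le\tfrac12<\|\nabla r\|_1\le N(r).$$
This proves part 1.

For part 2, Morrey's inequality gives $\|v\|_\infty\lesssim\|\nabla v\|_q+\|v\|_2=o(1)$. All sample values of $r$, and hence of $\tilde r$, are therefore below $B$. Take a Lipschitz function $\psi\ge0$ that equals one at a single numerator point and vanishes at all other sample points. For small $t>0$, the function $\min\{\tilde r+t\psi,B\}$ belongs to $\mathcal H_{\rm Sob}$. Its objective is strictly smaller than $\Phi(\tilde r)=\Phi(r)$, so $r$ is not a minimizer. ∎

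The lemmas used above are proved next.

### A.1. Accurate hypotheses have accurate gradients

**Lemma 2.** *Every $r\in\mathcal H_{\rm Sob}$ satisfies $\|\nabla(r-r^*)\|_q^q\lesssim\|r-r^*\|_2/\delta$.*

*Proof.* For $a,z\in\mathbb R^d$ and $q\ge2$, Clarkson's inequality and convexity give, respectively,
$$|a+z/2|^q+|z/2|^q\le\tfrac12\big(|a|^q+|a+z|^q\big),\qquad|a+z/2|^q\ge|a|^q+\tfrac q2|a|^{q-2}a\cdot z .$$
Combining them,
$$|a+z|^q\ge|a|^q+q|a|^{q-2}a\cdot z+2^{1-q}|z|^q .$$
Take $a=\nabla r^*$ and $z=\nabla v$, where $v=r-r^*$, and integrate. Put $V=|\nabla r^*|^{q-2}\nabla r^*$. Since $\|\nabla r\|_q\le1=\|\nabla r^*\|_q$,
$$2^{1-q}\|\nabla v\|_q^q\le-q\int V\cdot\nabla v=q\int v\,\operatorname{div}V .$$
The integration by parts is valid because $V$ is $C^1$, by (2) and $q>2$. Equation (2) also gives $|\operatorname{div}V|\le(q-1)\gamma^{-q}/\delta$. The claim follows from $\|v\|_1\le\|v\|_2$. ∎

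### A.2. Matching the sample with its sheared copy

Let $\mathcal W_\infty$ denote the $\infty$-transportation distance, that is, the least possible maximal displacement in a coupling. We use the following result of García Trillos and Slepčev (2015, Theorem 1.1), which extends Shor and Yukich (1991):

> For $d\ge3$, with probability $1-O(1/n)$, the empirical measure of $n$ i.i.d. uniform points in $(0,1)^d$ is within $\mathcal W_\infty$-distance $O((\log n/n)^{1/d})$ of the uniform distribution.

The same bound holds on $\mathbb T^d$, because the quotient map does not increase distances. Define
$$\rho_i=\min\Big\{n^{-1/d},\ \min_{j\ne i}\operatorname{dist}(X_i,X_j)\Big\}.$$

**Lemma 3.** *There is a deterministic $\tau\asymp(\log n/n)^{1/d}$ such that the following hold with probability $1-O(1/\log n)$.*

1. *For every $a\in\mathbb T^d$, there is a permutation $\pi_a$ preserving each sample with $\operatorname{dist}(X_i+a,Y_{\pi_a(i)})\le\tau$ for all $i$.*
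2. *$\sum_{i=1}^{2n}\rho_i^{d-q}\le n^{q/d}\log n$.*

*Proof.* Each of the four samples $X^{\rm de},X^{\rm nu},Y^{\rm de},Y^{\rm nu}$ is i.i.d. with a density of the form
$$1+\delta'\sin\big(2\pi m(x_1+kx_2)\big),\qquad\delta'\in\{0,\delta\},\quad k\in\{0,K\}.$$
This density is the Jacobian determinant of the torus diffeomorphism
$$x\mapsto x-\frac{\delta'}{2\pi m}\cos\big(2\pi m(x_1+kx_2)\big)\,e_1 .$$
That map therefore sends the sample to an i.i.d. uniform sample. It moves points by at most $\delta/m\le m^{-2}\le n^{-1/d}$.

By the cited result and a union bound, we can choose $\tau$ so that all four empirical measures are within $\tau/2$ of the uniform distribution, with probability $1-O(1/n)$. The uniform distribution is translation invariant. Hence, for every $a$, the empirical measures of $X^{\rm de}+a$ and $Y^{\rm de}$ are within distance $\tau$, and likewise for the numerator sample.

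A coupling of two empirical measures on $n$ points is $1/n$ times a doubly stochastic matrix. By Birkhoff's theorem, its support contains a permutation. This proves the first claim.

The sampling densities are at most $2$, so $\mathbb P(\rho_i<t)\lesssim nt^d$ for $t\le n^{-1/d}$. Using $d<q<2d$,
$$\mathbb E\rho_i^{d-q}=n^{(q-d)/d}+(q-d)\int_0^{n^{-1/d}}t^{d-q-1}\,\mathbb P(\rho_i<t)\,dt\lesssim n^{(q-d)/d}.$$
Summing over $i$ and applying Markov's inequality proves the second claim. ∎

### A.3. Transferring the outputs

Changing the value of a function at one of two nearby points is expensive, and a given function may vary most where such changes are needed. Averaging over translations avoids this coincidence.

**Lemma 4.** *On the event of Lemma 3, for every $F\in W^{1,q}(\mathbb T^d)$ there are $\tilde F\in W^{1,q}(\mathbb T^d)$ and a permutation $\pi$ preserving each sample such that*
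$$\tilde F(X_i)=F(Y_{\pi(i)})\ \text{ for all }i,\qquad\|\nabla\tilde F\|_q\lesssim(\log n)^{1/d+1/q}\|\nabla F\|_q .$$

*Proof.* Let $\psi_i(x)=(1-2\operatorname{dist}(x,X_i)/\rho_i)_+$. The supports of these cones have disjoint interiors, and
$$\psi_i(X_j)=\mathbf 1\{i=j\},\qquad\|\nabla\psi_i\|_q^q\asymp\rho_i^{d-q}.$$
For $a\in\mathbb T^d$, set
$$\Delta_i(a)=F(Y_{\pi_a(i)})-F(X_i+a),\qquad F_a=F(\cdot+a)+\sum_i\Delta_i(a)\psi_i .$$
Then $F_a(X_i)=F(Y_{\pi_a(i)})$ for all $i$.

Morrey's inequality on the ball $\mathbb B(X_i+a,\tau)$ gives
$$|\Delta_i(a)|^q\lesssim\tau^{q-d}\int_{\mathbb B(X_i+a,\tau)}|\nabla F|^q .$$
Consequently,
$$\Big\|\nabla\sum_i\Delta_i(a)\psi_i\Big\|_q^q\lesssim E(a):=\tau^{q-d}\sum_i\rho_i^{d-q}\int_{\mathbb B(X_i+a,\tau)}|\nabla F|^q .$$
The function $E$ does not involve $\pi_a$. Fubini's theorem and Lemma 3 yield
$$\int_{\mathbb T^d}E(a)\,da\asymp\tau^q\|\nabla F\|_q^q\sum_i\rho_i^{d-q}\lesssim(\log n)^{q/d+1}\|\nabla F\|_q^q .$$
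Choose $a$ at which $E(a)$ is at most its average, and take $\tilde F=F_a$ and $\pi=\pi_a$. ∎

## Appendix B. Proof of Theorem 2

Put
$$M=513,\qquad c_0=\min\Big\{\frac1{2000},\,(1-b)^2,\,(B-1)^2\Big\},\qquad\delta^2=\frac{c_0\Lambda}{\sqrt n},\qquad\kappa=\frac{2\delta}\Lambda .$$
We prove the theorem with $c=c_0/(12M)$.

Write the standard basis of $\mathbb R^D$ as $e_0,e_1,\dots,e_M,\xi_1,\dots,\xi_{n^3}$. Define $M$ segments, which we call *arms*, by
$$s(1,t)=\kappa te_1,\qquad s(j,t)=2\kappa te_j\quad(2\le j\le M),\qquad t\in[-1,1].$$
Under $p_{\rm de}$, let
$$X=e_0+s(J,T)+\xi_U,$$
where $J,T,U$ are independent and uniform on $\{1,\dots,M\}$, $[-1,1]$ and $\{1,\dots,n^3\}$. Then $\|X\|\le2$. The target is
$$r^*(X)=1+\delta T\,\mathbf 1\{J=1\}=\langle u,X\rangle,\qquad u=e_0+\tfrac\Lambda2e_1 .$$
It has mean one and takes positive values in $[b,B]$.

Since $\Lambda\ge2$, we have $\|u\|\le\Lambda/\sqrt2$. To realize $r^*$ in $\mathcal H_{\rm net}$, let the first row of $W_1$ be $\beta_1u^\top/\Lambda$, let the $(1,1)$ entry of each later $W_j$ be $\beta_j$, and set all other weights to zero.

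Every hypothesis can be written as $r(x)=G(Wx)$, where $W=W_1/\beta_1$ satisfies $\|W\|_F\le1$, and $G$ is $\Lambda$-Lipschitz with values in $[b,B]$. Put $w_j=We_j$.

*Proof of part 1.* Work on the event of Lemma 6, and let $\operatorname{err}(r)<\delta^2/(12M)$. Lemma 5 gives $\|w_1\|>1/4$.

Call $j\in\{2,\dots,M\}$ *admissible* for $r$ if $\|w_j\|^2\le1/128$. Since $\|W\|_F\le1$, at least three quarters of these $512$ indices are admissible. Fix one of them.

Write $s_i=s(J_i,T_i)$. Let $s_i'=s(J_i',T_i)$, where $J_i'$ is obtained from $J_i$ by exchanging $1$ and $j$. Take the involution $\pi=\pi_j$ from Lemma 6. Define $\tilde W$ by
$$\tilde We_1=2w_j,\qquad\tilde We_j=\tfrac12w_1,\qquad\tilde W\xi_{U_i}=W\xi_{U_{\pi(i)}}+W(s_{\pi(i)}-s_i')\quad(i\le2n),$$
leaving all other columns unchanged. This is well defined because the $U_i$ are distinct. The first two assignments give $\tilde Ws_i=Ws_i'$, so
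$$\tilde WX_i=WX_{\pi(i)}\qquad\text{for all }i.\tag{4}$$

The first two assignments change the squared Frobenius norm by
$$-\tfrac34\|w_1\|^2+3\|w_j\|^2\le-\tfrac3{64}+\tfrac3{128}=-\tfrac3{128}.$$
The third permutes some columns and adds a matrix of Frobenius norm $\eta$, where
$$\eta^2\le\sum_i\|s_{\pi(i)}-s_i'\|^2\le2n(5\kappa\delta)^2=200c_0^2 .$$
Thus $\eta<1/128$, and this assignment raises the squared norm by at most $2\eta+\eta^2<3/128$.

It follows that $\|\tilde W\|_F<\|W\|_F$. Replace the first layer by $\beta_1\tilde W$ and keep all other layers. By (4), the result is a twin of strictly smaller size. Hence $r$ is not lean. ∎

*Proof of part 2.* Fix unordered samples in the event of Lemma 6. For an ordering $\omega$, let $\mu(\omega)$ be the infimum of the penalized objective. Let $\pi_j\omega$ be the ordering obtained by replacing each listed point by its image under $\pi_j$.

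Suppose that, under $\omega$, some minimizer $r$ has error below $\delta^2/(12M)$, and let $j$ be admissible for $r$. Since $\pi_j$ is an involution, the twin constructed above has the same ordered outputs under $\pi_j\omega$ as $r$ has under $\omega$. Its penalty is strictly smaller, so
$$\mu(\pi_j\omega)<\mu(\omega).\tag{5}$$

For fixed $j$, inequality (5) cannot hold at both $\omega$ and $\pi_j\omega$. It therefore holds for at most half of the orderings. If a fraction $\theta$ of the orderings has such a minimizer, counting pairs $(\omega,j)$ gives $\frac34\theta\le\frac12$. Hence $\theta\le2/3$. ∎

### B.1. Accurate networks use the first arm

**Lemma 5.** *If $\|w_1\|\le1/4$, then $\operatorname{err}(r)\ge\delta^2/(12M)$.*

*Proof.* Condition on $J=1$ and on $U$. As a function of $T$, the network has Lipschitz constant at most $\Lambda\kappa/4=\delta/2$, while $r^*$ has slope $\delta$. Thus $v=r^*-r$ satisfies $v(t)-v(-t)\ge\delta t$ for $t\ge0$, and
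$$\tfrac12\big(v(t)^2+v(-t)^2\big)\ge\delta^2t^2/4 .$$
Averaging over $t$ gives conditional error at least $\delta^2/12$. Finally, $\mathbb P(J=1)=1/M$ under $p_{\rm de}$. ∎

### B.2. Matching two arms

**Lemma 6.** *With probability $1-O(1/n)$, the indices $U_1,\dots,U_{2n}$ are distinct and the following holds. For each $j\in\{2,\dots,M\}$, there is an involution $\pi_j$ of the sample points that preserves each sample, depends only on the unordered samples, and satisfies*
$$\|s_{\pi_j(i)}-s_i'\|\le5\kappa\delta\qquad\text{for all }i .$$

*Proof.* The index $U$ is uniform under both distributions, so a collision has probability at most $2/n$.

Fix one of the samples, an arm $l$ and a sign $\pm$. For $t\in[0,1]$, let $Z(t)$ count the points of this sample with $J=l$ and $\pm T>t$. Under either distribution, $\mathbb EZ(t)/n$ differs from $(1-t)/(2M)$ by at most $\delta/(4M)$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function has maximal deviation greater than $x$ with probability at most $2e^{-2nx^2}$. Apply it to $\pm T\,\mathbf 1\{J=l\}$ with $x=\delta/(4M)$. We obtain
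$$\sup_{t\in[0,1]}\Big|\frac{Z(t)}n-\frac{1-t}{2M}\Big|\le\frac\delta{2M}\tag{6}$$
for both samples, all arms and both signs, except with probability at most $8M\exp(-n\delta^2/(8M^2))$. This is $O(1/n)$ because $n\delta^2\ge2c_0\sqrt n$.

List the values $|T|$ on the chosen half-arm in decreasing order as $a_1,a_2,\dots$, padding the list with zeros. Ties among sample points have probability zero. Since $a_k>t$ if and only if $Z(t)\ge k$, inequality (6) gives
$$\big|a_k-(1-2Mk/n)_+\big|\le\delta\qquad\text{for all }k.\tag{7}$$

For each sample and each sign, let $\pi_j$ exchange the $k$th points of arms $1$ and $j$ whenever both exist. Let it fix every other point. There are three cases.

- An exchanged pair has $T$-values differing by at most $2\delta$, by (7). Hence $\|s_{\pi_j(i)}-s_i'\|\le4\kappa\delta$.
- An unpaired point on arm $1$ or $j$ has $|T_i|\le2\delta$, by comparison with a padded zero in (7). Hence $\|s_i-s_i'\|=\sqrt5\,\kappa|T_i|\le5\kappa\delta$.
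- A point on any other arm has $s_i'=s_i$. ∎

## Appendix C. Proof of Proposition 1

We use two published complexity bounds.

- For $q>d$, a bounded subset of $W^{1,q}([0,1]^d)$ has $\eta$-nets in the uniform norm of log-cardinality $O(\eta^{-d})$ (Birman and Solomjak, 1967).
- Before clipping, the networks in $\mathcal H_{\rm net}$ have Rademacher complexity at most $2(\sqrt{2L\log2}+1)\Lambda/\sqrt n$ on inputs of norm at most $2$ (Golowich et al., 2018, Theorem 1).

*Proof of part 1.* The quantity $(\mathbb E_{\rm de}-C\mathbb E_{\rm nu})\ell_1(r)$ is non-negative because $Cr^*\le1$. Taking the positive part of its estimate cannot increase the estimation error. Hence (1) and the minimizing property of $\hat r$ give
$$\operatorname{err}(\hat r)\lesssim\sup_{r\in\mathcal H}|(\hat{\mathbb E}_{\rm de}-\mathbb E_{\rm de})\ell_1(r)|+\sum_{k=1}^2\sup_{r\in\mathcal H}|(\hat{\mathbb E}_{\rm nu}-\mathbb E_{\rm nu})\ell_k(r)| .$$
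By symmetrization and contraction, the expectation is at most a constant times the sum of $n^{-1/2}$ and the Rademacher complexities under the two distributions.

For $\mathcal H_{\rm Sob}$, Dudley's entropy integral bounds these complexities by a constant times
$$n^{-1/d}+n^{-1/2}\int_{n^{-1/d}}^B\eta^{-d/2}\,d\eta\lesssim n^{-1/d}.$$
For $\mathcal H_{\rm net}$, use the second cited bound and the fact that clipping is $1$-Lipschitz. ∎

*Proof of parts 2 and 3.* Let $\mathcal G\subset\mathcal H$ be finite. LSIF over $\mathcal G$ minimizes
$$Q(r)=\tfrac12\hat{\mathbb E}_{\rm de}[r^2-r^{*2}]-\hat{\mathbb E}_{\rm nu}[r-r^*],$$
where the terms involving $r^*$ do not affect the minimizer. We have $\mathbb EQ(r)=\frac12\operatorname{err}(r)$, and the summands are bounded with variance $O(\operatorname{err}(r))$.

Bernstein's inequality and a union bound show that, with probability at least $1-4e^{-t}$,
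$$\big|Q(r)-\tfrac12\operatorname{err}(r)\big|\le\tfrac14\operatorname{err}(r)+O\Big(\frac{\log|\mathcal G|+t}n\Big)\qquad\text{for all }r\in\mathcal G .$$
Comparing $\hat r$ with the best element of $\mathcal G$ and integrating over $t$ gives
$$\mathbb E\operatorname{err}(\hat r)\lesssim\min_{r\in\mathcal G}\operatorname{err}(r)+\frac{1+\log|\mathcal G|}n.\tag{8}$$

For part 2, let $\mathcal G$ be an $\eta$-net of $\mathcal H_{\rm Sob}$ in the uniform norm, with $\eta=n^{-1/(d+2)}$. Then (8) is $O(n^{-2/(d+2)})$.

For part 3, use the notation of Appendix B. Given $r(x)=G(Wx)$, define $r^\circ(J,T)=G(w_0+Ws(J,T))$. Then
$$\|r-r^\circ\|_{L^2(p_{\rm de})}^2\le\Lambda^2\,\mathbb E\|W\xi_U\|^2\le\Lambda^2/n^3\le n^{-2}.$$
On each of the $M$ arms, $r^\circ$ takes values in $[b,B]$ and is $4\delta$-Lipschitz in $T$. Such functions have uniform $\eta$-nets of log-cardinality $O(\delta/\eta+\log(2/\eta))$ for $\eta\le1$.

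For $1/n\le\eta\le1$, the class $\mathcal H_{\rm net}$ therefore contains a $4\eta$-net in $L^2(p_{\rm de})$ with the same cardinality bound. Take $\eta=(\delta/n)^{1/3}$. Then $\delta/\eta\gtrsim n^{1/6}$ dominates the logarithm, and (8) becomes
$$\mathbb E\operatorname{err}(\hat r)\lesssim(\delta/n)^{2/3}\asymp\Lambda^{1/3}n^{-5/6}.\qquad∎$$
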